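# Generalized Monotone Operators, Removable Sets and Convex Polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relatively closed, nowhere dense subset $C$ of an open convex set $D$ is called removable for pseudomonotonicity if every continuous operator on $D$ which has no zero on $C$ and is locally pseudomonotone outside $C$ is pseudomonotone. We determine all removable sets in the plane. The set $C$ is removable exactly when any two points outside it can be joined, on either side, by almost straight convex polygons which meet $C$ only near their vertices, the admitted distance being an arbitrarily prescribed function of the angle. We also determine the planar removable sets for strict pseudomonotonicity and strict quasimonotonicity. As a consequence, the middle-fifth Cantor dust is removable for monotonicity but for none of these three properties. In Banach spaces we obtain sufficient conditions, and for locally Lipschitz monotone or pseudomonotone operators on Hilbert spaces of dimension at least two we obtain a necessary and sufficient one.

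*Keywords:* Generalized monotone map, locally generalized monotone operator, removable set, convex polygon, generalized convex function

*2020 Mathematics Subject Classification:* 47H05, 26B25, 52A10, 28A80

## 1. Introduction

This paper is concerned with the closed sets that may be ignored when one verifies the generalized monotonicity of a continuous operator.

Let $X$ be a real Banach space, let $D\subseteq X$ be open and convex, and let $A:D\to X^*$. The operator $A$ is *monotone* if $\langle Av-Au,v-u\rangle\ge0$ for all $u,v\in D$. It is *quasimonotone*, *pseudomonotone*, respectively *strictly pseudomonotone* (see [2]) if for all distinct $u,v\in D$

$$\langle Au,v-u\rangle>0\Longrightarrow\langle Av,v-u\rangle\ge0,$$
$$\langle Au,v-u\rangle\ge0\Longrightarrow\langle Av,v-u\rangle\ge0,$$
$$\langle Au,v-u\rangle\ge0\Longrightarrow\langle Av,v-u\rangle>0.$$

It is *strictly quasimonotone* if it is quasimonotone and every open segment $(u,v)\subseteq D$ contains a point $z$ with $\langle Az,v-u\rangle\neq0$. A property holds *locally* on an open set if it holds on a ball around each of its points.

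Kassay, Pintea and Szenkovits [7] showed that finite sets may be ignored in testing monotonicity. Kassay, Pintea and László [5] treated closed countable sets (see also [6, 8]). László [9] took up the problem for pseudomonotonicity, strict pseudomonotonicity and strict quasimonotonicity, and continued this study with Viorel [10]. His exceptional sets $C$ meet every segment with endpoints outside $C$ in a countable set, and his operators satisfy

$$\langle Az,v-u\rangle\ne0\quad\text{for all distinct }u,v\in D\text{ and all }z\in[u,v]\cap C.\tag{1}$$

In [9, Remark 3.9] he asks whether (1) is essential.

**Remark 1.1.** In dimension one, (1) says that $A$ has no zero on $C$. In higher dimensions it forces $C=\emptyset$, because $v-u$ can be chosen in the kernel of $Az$. We shall therefore only assume that $A$ has no zero on $C$. This assumption cannot be omitted: $A(x,y)=(-x,0)$ is locally pseudomonotone outside a line and is not quasimonotone.

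Throughout the paper, $C\subseteq D$ is closed relative to $D$ and has empty interior.

**Definition 1.2.** Let (P) be pseudomonotonicity, strict pseudomonotonicity or strict quasimonotonicity. The set $C$ is *removable for* (P) if every continuous $A:D\to X^*$ which has no zero on $C$ and has property (P) locally on $D\setminus C$ has property (P) on $D$. Removability for monotonicity is defined in the same way, without the condition on zeros.

The corresponding problem for continuous convex functions was studied by Tabor and Tabor [14] and by Pokorný and Rmoutil [13]. Hruška, Pokorný and Rmoutil [3] solved it for Lipschitz graphs and for Cartesian products. For operators, the papers cited above give sufficient conditions.

Our main results, Theorems 3.5 and 3.6, give necessary and sufficient conditions in the plane for all three properties. Segments have to be replaced by convex polygons. Such a polygon may meet $C$ near a vertex, within a distance that depends on the angle at that vertex. For the strict properties, the sides may also bend slightly in the opposite sense while they are outside $C$. When the required curves do not exist, we construct an operator for which the passage from local to global fails.

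We proceed as follows. Section 2 contains elementary reductions, and Section 3 the planar characterizations. In Section 4 we apply them. A removable set may contain every line up to a set of length one, but it cannot contain uncountably many disjoint nondegenerate continua. The Sierpiński gasket and the middle-fifth Cantor dust are not removable, although the latter is removable for monotonicity. Section 5 gives sufficient conditions in Banach spaces and a characterization for locally Lipschitz operators on Hilbert spaces of dimension at least two. Section 6 deals with generalized convex functions. We do not characterize the removable sets for continuous operators in dimension three or more, and we do not decide whether all the sets considered in [9] satisfy our conditions.

## 2. Local generalized monotonicity of continuous operators

In this section we reduce removability to a question about neighborhoods of the points of $C$.

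A nondegenerate segment $[u,v]$ is called *null* for $A$ if $\langle Az,v-u\rangle=0$ for all $z\in[u,v]$. Thus a continuous operator is strictly quasimonotone exactly when it is quasimonotone and has no null segment. The following facts are known.

**Lemma 2.1.** *Let $A$ be continuous on an open set $U\subseteq X$, and let $V\subseteq U$ be convex.*

(i) *If $A$ is locally pseudomonotone (respectively locally strictly quasimonotone) on $U$, then it is pseudomonotone (respectively strictly quasimonotone) on $V$.*

(ii) *$A$ is strictly pseudomonotone on $V$ if and only if it is pseudomonotone on $V$ and has no null segment in $V$.*

(iii) *If $V$ is open and $A$ is quasimonotone and without zeros on $V$, then $A$ is pseudomonotone on $V$.*

**Proof.** For real functions on an open interval, (i) is [9, Theorems 2.2 and 2.3]. We apply these theorems to $t\mapsto\langle A(u+t(v-u)),v-u\rangle$.

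In (ii) the necessity is clear. Conversely, let $A$ be pseudomonotone and $\langle Au,v-u\rangle\ge0\ge\langle Av,v-u\rangle$. Comparing $z\in(u,v)$ with $u$ and with $v$ gives $\langle Az,v-u\rangle=0$, so $[u,v]$ is null.

For (iii), let $\langle Au,v-u\rangle\ge0$ and choose $w$ with $\langle Au,w\rangle>0$. Apply quasimonotonicity to $u$ and $v+tw$, and let $t\downarrow0$. □

Consequently (i) also holds for strict pseudomonotonicity, and the two local strict properties coincide in the absence of zeros.

**Lemma 2.2.** *Let $A:D\to X^*$ be continuous, have property* (P) *locally on $D\setminus C$, and be pseudomonotone on a ball around each point of $C$. If* (P) *is a strict property, assume also that $C$ contains no nondegenerate segment. Then $A$ has property* (P) *on $D$.*

**Proof.** In the strict cases $A$ has no null segment, since every segment has arbitrarily short subsegments around a point of $D\setminus C$. Hence in all cases (P) holds locally on $D$, and Lemma 2.1 applies. □

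Multiplication by a positive continuous function preserves the generalized monotonicity properties. In the plane we shall therefore work with operators $A=(p,-1)$, where $p$ is a real function. Let $z=(x,y)$ and $z'=(x',y')$ with $x<x'$, and let $s$ be the slope of $[z,z']$. Then $\langle Az,z'-z\rangle=(x'-x)(p(z)-s)$, while vertical segments impose no condition. Hence quasimonotonicity is equivalent to

$$p(z)>s\Longrightarrow p(z')\ge s,\tag{2}$$

pseudomonotonicity implies

$$p(z)\ge s\Longrightarrow p(z')\ge s,\tag{3}$$

and strict pseudomonotonicity is equivalent to

$$p(z)\ge s\Longrightarrow p(z')>s.\tag{4}$$

## 3. Generalized monotone operators on the complement of a closed planar set

In this section $X=\mathbb R^2$, and we characterize the removable sets.

A *modulus* is a concave homeomorphism $\omega$ of $[0,\infty)$ onto itself. Every modulus is subadditive. Every bounded nondecreasing function $m\ge 0$ with $m(0+)=0$ is majorized by a modulus, namely by the sum of its least concave majorant and the identity.

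Given distinct points $u,v\in D\setminus C$, we use the positively oriented Cartesian coordinates in which $u=(0,0)$ and $v=(l,0)$, $l>0$. Interchanging $u$ and $v$ interchanges the two sides of the segment. For $0<\varepsilon\le1$, an *$\varepsilon$-path* from $u$ to $v$ is an $\varepsilon$-Lipschitz function $g:[0,l]\to\mathbb R$ with $g(0)=g(l)=0$ whose graph lies in $D$. We put

$$Y_g=\{x:(x,g(x))\in C\}.$$

This compact set is bounded away from $0$ and $l$, uniformly in $g$.

An *$\varepsilon$-arch* is an $\varepsilon$-path consisting of finitely many $C^2$ pieces, joined at *vertices* $\xi$ where the slope drops:

$$\theta(\xi):=g'_-(\xi)-g'_+(\xi)>0.$$

The arch is *$\omega$-admissible* if for every $x\in Y_g$ there is a vertex $\xi$ with

$$\omega(|x-\xi|)<\theta(\xi).$$

A piecewise affine arch is a convex polygonal arc. The exterior angle at $\xi$ lies between $\theta(\xi)/2$ and $\theta(\xi)$.

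**Definition 3.1.** The set $C$ is *passable* if for all distinct $u,v\in D\setminus C$, all $\varepsilon$ and all moduli $\omega$ there is a piecewise affine $\omega$-admissible $\varepsilon$-arch from $u$ to $v$.

It is *weakly passable* if for all such $u,v,\varepsilon,\omega$ and every continuous $\kappa:D\to[0,1]$ with $\kappa^{-1}(0)=C$ there is an $\omega$-admissible $\varepsilon$-arch from $u$ to $v$ with

$$g''(x)\le\kappa(x,g(x))\quad\text{between its vertices}.\tag{5}$$

Clearly a passable set is weakly passable.

We first prove that these conditions are necessary. Defining a function by an extremum over chains with penalized jumps is a familiar device; compare McShane's extension formula [12] and Conley's chains [1]. Here we must also turn a chain, whose jumps may go in any direction, into a single arch.

**Proposition 3.2.** *Suppose that $C$ is not passable (respectively not weakly passable). Then, in suitable Cartesian coordinates, there is a continuous $p:\mathbb R^2\to\mathbb R$ such that $(p,-1)$ is locally pseudomonotone (respectively locally strictly pseudomonotone) on $D\setminus C$ and is not quasimonotone on $D$.*

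**Proof.** Assume that no such function exists. We fix $u,v,\varepsilon,\omega$, and in the second case also $\kappa$, and construct the required arch.

Choose $c\in(0,l/4)$ such that $Y_g\subseteq(2c,l-2c)$ for all $\varepsilon$-paths $g$. Choose $\delta>0$ such that $2\delta\le\varepsilon c$ and $[0,l]\times[0,2\delta]\subseteq D$. Let $\eta\in(0,1)$ be a small parameter.

In the first case put $k=0$. In the second case extend $\kappa$ by zero to the plane and put

$$k(z)=\eta\inf_w\big(\kappa(w)+|z-w|\big),$$

so that $k\le\kappa$ and $k>0$ on $D\setminus C$. In both cases $k$ is $\eta$-Lipschitz and $0\le k\le\eta$. A *track* is a solution $f:\mathbb R\to\mathbb R$ of $f''(x)=k(x,f(x))$. In the first case the tracks are the affine functions. Finally, let

$$\sigma(r)=2r+\sqrt r+2\omega(4\sqrt r).$$

*Step 1: chains.* A *chain* is a finite sequence $(f_i,a_i,b_i)$, $0\le i\le m$, of tracks $f_i$ and numbers $a_i\le b_i$ with the following properties.

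- We have $a_0=b_0=0$, $f_0(0)=\delta$ and $f_0'(0)=0$.
- If $a_i<b_i$, the graph of $f_i$ over $[a_i,b_i]$ lies in $D\setminus C$.
- For $i\ge1$, if $r_i$ is the distance between $(b_{i-1},f_{i-1}(b_{i-1}))$ and $(a_i,f_i(a_i))$, then
$$\theta_i:=f_{i-1}'(b_{i-1})-f_i'(a_i)>\sigma(r_i).$$

The chain ends at $(b_m,f_m(b_m))$ with final slope $f_m'(b_m)$. Since $\sum(b_i-a_i)\le b_m+\sum r_i$ and $r_i\le\theta_i/2$, we have

$$f_m'(b_m)\le\eta\sum(b_i-a_i)-\sum\theta_i\le\eta b_m-\tfrac12\sum\theta_i.\tag{6}$$

Let $p(z)$ be the supremum of the final slopes of the chains ending at $z$. Then $p<\infty$ by (6), and $p(0,\delta)\ge0$. Appending a triple with $a_{m+1}=b_{m+1}$ shows that $p(z')\ge p(z)-\sigma(|z-z'|)$. Hence $p$ is finite and continuous.

If a track $f$ runs in $D\setminus C$ from $z=(x,y)$ to $z'=(x',y')$, where $x<x'$, then appending $(f,x,x')$ gives

$$p(z)>f'(x)\Longrightarrow p(z')\ge f'(x').\tag{7}$$

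*Step 2: the operator.* In the first case (7) is (2). By Lemma 2.1(iii), $(p,-1)$ is locally pseudomonotone on $D\setminus C$.

In the second case let $z,z'$, with $x<x'$, belong to a disc of radius at most $1$ whose concentric double lies in $D\setminus C$. The value at $x'$ of the track leaving $z$ with slope $t$ is continuous in $t$ and differs from $y+t(x'-x)$ by a bounded amount. So some track $f$ joins $z$ to $z'$. It stays within $(x'-x)^2/8$ of the chord, hence in $D\setminus C$, and is therefore strictly convex on $[x,x']$. The slope $s$ of the chord satisfies $f'(x)<s<f'(x')$, and (7) yields (4). Thus $(p,-1)$ is locally strictly pseudomonotone on $D\setminus C$.

By our assumption, $(p,-1)$ is quasimonotone on $D$, hence pseudomonotone. From (3) we get $p(l,\delta)\ge0$.

*Step 3: ordering the tracks.* Take a chain ending at $(l,\delta)$ with final slope greater than $-\eta$. In what follows, the constants in $O(\eta)$ depend only on $l$. By (6),

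$$\sum\theta_i=O(\eta),\qquad\sum r_i=O(\eta).$$

Hence all $a_i,b_i$ are within $O(\eta)$ of $[0,l]$, and $\sum(b_i-a_i)\le l+O(\eta)$. It follows that along the chain the slopes are $O(\eta)$ and the ordinates are $\delta+O(\eta)$. Since $0\le f_i''\le\eta$, for small $\eta$ all $a_i,b_i$ lie in $I=[-1,l+1]$ and

$$0<f_i<2\delta,\qquad|f_i'|<\varepsilon\qquad\text{on }I.$$

For $i\ge1$ the function $h_i=f_{i-1}-f_i$ satisfies

$$|h_i(a_i)|\le2r_i,\quad|h_i(b_{i-1})|\le2r_i,\quad|h_i'(a_i)-\theta_i|\le\eta r_i,\quad|h_i''|\le\eta|h_i|.$$

Therefore $M=\max_I|h_i'-\theta_i|$ satisfies

$$M\le\eta r_i+\eta|I|\big(2r_i+|I|(\theta_i+M)\big).$$

As $r_i\le\theta_i$, for small $\eta$ we obtain $M\le\theta_i/2$. Thus

$$f_{i-1}'-f_i'\ge\theta_i/2\quad\text{on }I,\qquad1\le i\le m.\tag{8}$$

We also take $\eta$ so small that $4\sqrt{r_i}<c$ for all $i$.

*Step 4: the arch.* Define

$$g(x)=\min\{\varepsilon x,\ f_0(x),\dots,f_m(x),\ \varepsilon(l-x)\},\qquad0\le x\le l.$$

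The derivatives of the listed functions are strictly ordered, so any two of these functions cross at most once. Hence $g$ is an $\varepsilon$-arch. It is piecewise affine in the first case and satisfies (5) in the second. On $[c,l-c]$ we have $g=\min_if_i$.

Let $x\in Y_g$ and $g(x)=f_i(x)$. Since $(x,g(x))\in C$, either $x\le a_i$ or $x\ge b_i$.

Suppose that $x\le a_i$. Then $i\ge1$. Let $\xi\in[c,x]$ be the smallest number such that $g=f_i$ on $[\xi,x]$. By (8),

$$0\le h_i(\xi)\le2r_i-\tfrac12\theta_i(a_i-\xi),$$

and consequently $x-\xi\le4r_i/\theta_i\le4\sqrt{r_i}$. In particular $\xi>c$. Immediately to the left of $\xi$ we have $g=f_j$ for some $j\ne i$, and (8) forces $j<i$. Also $g_+'(\xi)\le f_i'(\xi)$. So $\xi$ is a vertex, and

$$\theta(\xi)\ge\theta_i/2>\omega(4\sqrt{r_i})\ge\omega(x-\xi).$$

If $x\ge b_i$, then $i<m$. The same argument applies to the right of $x$, with $h_{i+1}$ in place of $h_i$ and the bound $|h_{i+1}(b_i)|\le2r_{i+1}$. Hence $g$ is $\omega$-admissible. □

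We turn to sufficiency. For an arch or a concave path $g$, let $\mu_g$ be the negative part of the measure $g''$ on $(0,l)$. We say that $g$ is *$\omega$-covered* if $Y_g$ is contained in finitely many disjoint open intervals $J$, with closures in $(0,l)$, each of which satisfies $\mu_g(J)\ge\omega(|J|)$.

The next lemma shows that a failure of quasimonotonicity excludes such paths.

**Lemma 3.3.** *Let $B\subseteq D$ be open and convex, let $u,v\in B\setminus C$, and let $p:B\to\mathbb R$ be continuous with $p(u)>0>p(v)$. Use the coordinates attached to $u,v$.*

(i) *If $(p,-1)$ is locally pseudomonotone on $B\setminus C$, there are $\varepsilon$ and $\omega$ such that no concave $\varepsilon$-path from $u$ to $v$ is $\omega$-covered.*

(ii) *If $(p,-1)$ is locally strictly pseudomonotone on $B\setminus C$, there are $\varepsilon,\omega$ and a function $\kappa$ as in Definition 3.1 such that no $\varepsilon$-arch from $u$ to $v$ satisfying* (5) *is $\omega$-covered.*

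**Proof.** Choose $d_0\in(0,1)$ such that the closed $d_0$-neighborhood $N$ of $[u,v]$ lies in $B$ and $p<0$ on the closed disc of radius $d_0$ about $v$. Choose $\varepsilon$ such that $p<-\varepsilon$ on this disc, $p(u)>\varepsilon$, and all $\varepsilon$-paths stay in $N$. Let $\omega_0$ be a modulus of continuity of $p$ on $N$, and put

$$\omega(r)=\omega_0(4r)+2r,\qquad d(z)=\min\{d_0,\operatorname{dist}(z,C)\}.$$

In case (ii) we define $\kappa$ as follows. For $t>0$, consider the segments $[z,z']\subseteq N$ with $x'-x\ge t$ on which $d\ge t$. They form a compact family. By (4) and Lemma 2.1, the quantity

$$\max\{s-p(z),\ p(z')-s\}$$

is positive on this family. Let $\delta(t)>0$ be the minimum of $1$ and all these quantities. The function $\delta$ is nondecreasing. Put

$$\kappa(z)=\int_0^{d(z)/6}\delta(t)\,dt.$$

Then $\kappa:D\to[0,1]$ is continuous and vanishes exactly on $C$. Moreover, $\kappa\le\delta(t)/6$ wherever $d\le6t$.

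Suppose that $g$ is a path of the kind to be excluded, and write $z(x)=(x,g(x))$. Then $|z(x)-z(x')|\le2|x-x'|$. Call $x\in[0,l)$ *good* if $p(z(x))\ge g_+'(x)$. The point $0$ is good, and no point $x\ge l-d_0/2$ is good.

*Claim. If $x$ is good and $t=d(z(x))/4>0$, then $x'=x+t$ is good.*

We have $x'<l$. The graph of $g$ over $[x,x']$ and its chord lie in $N$, and $2t\le d\le6t$ on both. Let $s$ be the slope of the chord. In case (i),

$$p(z(x))\ge g_+'(x)\ge s\ge g_+'(x'),$$

and the claim follows from (3), which holds on the chord by Lemma 2.1(i). In case (ii), (5) gives

$$s\le g_+'(x)+\delta(t)/6,\qquad g_+'(x')\le s+\delta(t)/6.$$

Thus $s-p(z(x))<\delta(t)$. By the definition of $\delta(t)$ we get $p(z(x'))\ge s+\delta(t)>g_+'(x')$. This proves the claim.

Discard the covering intervals which miss $Y_g$. Let $J=(\alpha,\beta)$ be one of the others, and suppose that there is a good point $x_0\le\alpha$ with $[x_0,\alpha]\cap Y_g=\emptyset$. On this interval $d(z(\cdot))$ has a positive minimum. Repeated use of the claim therefore produces a good point $x$ with

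$$x\le\alpha<x+d(z(x))/4.$$

Since $J$ meets $Y_g$, we have $d(z(x))\le2(\beta-x)$. It follows that $\beta-x<2|J|$. Hence

$$p(z(\beta))\ge p(z(x))-\omega_0(4|J|),\qquad g_+'(\beta)\le g_+'(x)+2|J|-\mu_g(J).$$

As $\mu_g(J)\ge\omega(|J|)$, the point $\beta$ is good.

Starting from $0$, we pass all the covering intervals in this way. After the last one, the claim produces a good point $x\ge l-d_0/2$, a contradiction. □

It is useful to admit general convex arcs as well. A point $x$ is an *$\omega$-corner* of a concave path $g$ if

$$\limsup_{r\downarrow0}\frac{\mu_g\big((x-r,x+r)\big)}{\omega(r)}=\infty.$$

We say that $C$ satisfies the *corner condition* if, for all $u,v,\varepsilon,\omega$ as in Definition 3.1, some concave $\varepsilon$-path from $u$ to $v$ meets $C$ only at $\omega$-corners.

**Proposition 3.4.** *Let $U\subseteq D$ be open and convex, and let $A:U\to\mathbb R^2$ be continuous and without zeros. Assume one of the following.*

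(i) *$C$ is passable or satisfies the corner condition, and $A$ is locally pseudomonotone on $U\setminus C$.*

(ii) *$C$ is weakly passable, and $A$ is locally strictly pseudomonotone on $U\setminus C$.*

*Then $A$ is pseudomonotone on $U$.*

**Proof.** Every point of $U$ lies in an open disc $B\subseteq U$ such that $\langle Az,Az'\rangle>0$ for all $z,z'\in B$. By Lemma 2.1 it suffices to prove quasimonotonicity on such a disc. If it fails, there are $u,v\in B$ with

$$\langle Au,v-u\rangle>0>\langle Av,v-u\rangle,$$

and by continuity we may take them outside $C$. At some point of $[u,v]$ the operator is perpendicular to the segment. In the coordinates attached to $u,v$, the component $A_2$ therefore has constant nonzero sign on $B$. After interchanging $u$ and $v$ if necessary, this sign is negative. Then $A/|A_2|=(p,-1)$ with $p(u)>0>p(v)$.

Take $\varepsilon,\omega$, and in case (ii) $\kappa$, from Lemma 3.3. We may decrease $\varepsilon$. We obtain a contradiction by finding an $\omega$-covered path.

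If $C$ is passable (respectively weakly passable), let $g$ be a $2\omega$-admissible $\varepsilon$-arch given by Definition 3.1. For each vertex define $r_\xi$ by $2\omega(r_\xi)=\theta(\xi)$. Those intervals $(\xi-r_\xi,\xi+r_\xi)$ which meet $Y_g$ cover it. Since $\theta(\xi)\le2\varepsilon$, their closures lie in $(0,l)$ when $\varepsilon$ is small. For a component $J$ of their union, summing over the intervals which form $J$ gives

$$\mu_g(J)\ge\sum2\omega(r_\xi)\ge\omega(|J|).$$

If the corner condition holds, let $g$ be a concave $\varepsilon$-path meeting $C$ only at $\omega$-corners. Each point of $Y_g$ lies in an open interval $I$, with closure in $(0,l)$, such that $\mu_g(I)\ge2\omega(|I|)$. In a minimal finite subcover no point belongs to three intervals. So each component $J$ of the union satisfies $\mu_g(J)\ge\frac12\sum\mu_g(I)\ge\omega(|J|)$. □

We can now describe the removable sets for pseudomonotonicity.

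**Theorem 3.5.** *Let $D\subseteq\mathbb R^2$ be open and convex, and let $C\subseteq D$ be relatively closed with empty interior. The following are equivalent.*

(a) *$C$ is removable for pseudomonotonicity.*

(b) *$C$ is passable.*

(c) *$C$ satisfies the corner condition.*

*If they hold, then for all $u,v,\varepsilon,\omega$ the paths meeting $C$ only at $\omega$-corners form a residual subset of the space of concave $\varepsilon$-paths from $u$ to $v$, with the uniform metric.*

**Proof.** Proposition 3.2 shows that (a) implies (b). By Proposition 3.4, applied on a small disc about each point of $C$, and Lemma 2.2, each of (b) and (c) implies (a). It remains to deduce the last assertion from (b).

The space $\mathcal G$ of concave $\varepsilon$-paths is a nonempty open subset of a compact metric space, hence a Baire space. Let $\mathcal U_n$ consist of those $g\in\mathcal G$ for which every $x\in Y_g$ admits $r\in(0,1/n)$ with

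$$\mu_g\big((x-r,x+r)\big)>n\omega(r).\tag{9}$$

It suffices to show that each $\mathcal U_n$ is open and dense.

Let $g_j\to g\in\mathcal U_n$, and suppose that there are points $x_j\in Y_{g_j}$ which admit no such $r$. Along a subsequence $x_j\to x\in Y_g$. Choose $r$ for $g$ and $x$. The measures $\mu_{g_j}$ converge vaguely to $\mu_g$ on $(0,l)$, so (9) holds for $g_j,x_j,r$ when $j$ is large. This contradiction proves openness.

Every element of $\mathcal G$ can be approximated by a piecewise affine one with slopes in $(-\varepsilon,\varepsilon)$ and vertices outside $C$. Put $\omega_n(r)=n\omega(r)+2nr$. Using (b), replace each side by a piecewise affine $4\omega_n$-admissible arch over that side. If these arches have small enough slopes, the result $g$ belongs to $\mathcal G$ and is as close to the polygon as we wish.

On returning to the original coordinates, a drop of slope is at worst halved and a horizontal distance is at worst doubled. Hence $g$ is $\omega_n$-admissible. Given $x\in Y_g$, we can thus choose a vertex $\xi$ and $r>|x-\xi|$ with $\omega_n(r)<\theta(\xi)\le2$. Then $r<1/n$ and (9) holds, so $g\in\mathcal U_n$. □

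The two strict properties turn out to have the same removable sets.

**Theorem 3.6.** *For $C$ and $D$ as in Theorem 3.5 the following are equivalent.*

(a) *$C$ is removable for strict pseudomonotonicity.*

(b) *$C$ is removable for strict quasimonotonicity.*

(c) *$C$ is weakly passable and contains no nondegenerate segment.*

**Proof.** Assume (c), and let $A$ be as in Definition 1.2 for one of the strict properties. Each point of $C$ lies in a disc $U$ on which $A$ has no zeros. By Lemma 2.1, $A$ is locally strictly pseudomonotone on $U\setminus C$. Proposition 3.4 and Lemma 2.2 now give (a) and (b).

If $C$ is not weakly passable, both (a) and (b) fail by Proposition 3.2. Finally, suppose that $C$ contains a compact nondegenerate segment $S$, which we may take horizontal. Let $(e_j)_{j\ge1}$ be dense in the unit circle, let $c_j=\max_{z\in S}\langle z,e_j\rangle$, and put

$$Az=(0,-2)+\sum_{j\ge1}2^{-j}\arctan\big(\max\{0,\langle z,e_j\rangle-c_j\}\big)\,e_j.$$

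This operator is continuous and has no zeros, and every summand is monotone. If $z\notin S$ and $z'\neq z$, some $j$ satisfies $\langle z,e_j\rangle>c_j$ and $\langle z'-z,e_j\rangle\ne0$. Hence $\langle Az'-Az,z'-z\rangle>0$. So $A$ is locally strictly pseudomonotone outside $S$. Since $S$ is null for $A$, both (a) and (b) fail. □

## 4. Removable and nonremovable planar sets

In this section we apply the characterizations to concrete sets. We begin with a sufficient condition in terms of the Hausdorff measure $\mathcal H^1$.

**Proposition 4.1.** *If $C\subseteq D\subseteq\mathbb R^2$ has $\sigma$-finite $\mathcal H^1$ measure, then $C$ is passable.*

**Proof.** Otherwise take $p$ from Proposition 3.2. By (2) there is a segment $[z,z']\subseteq D$ of slope $s$, with $x<x'$, such that $p(z)>s>p(z')$. These inequalities persist for all nearby segments and their slopes. On each of them, consider the last point where $p$ is at least the slope. There $p$ equals the slope, and by (3) this point belongs to $C$.

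Thus for every $s'$ near $s$ the Borel set $C\cap\{p=s'\}$ meets an interval of parallel lines, and so has positive $\mathcal H^1$ measure. There are uncountably many of these sets and they are disjoint. This contradicts $\sigma$-finiteness. □

Removable sets can also be very large on every line. The next example uses curved tunnels in place of the straight ones of [13].

**Example 4.2.** Enumerate the circles with rational centers and radii. Surround the $j$-th circle, $j\ge 1$, by an open annulus which meets every line in a set of length less than $2^{-j}$. Let $C$ be the complement of all these annuli in $D=\mathbb R^2$. Then $C$ contains every line up to a set of length at most one, and it contains no segment.

Given $u,v,\varepsilon$, choose $c,\delta$ as in the proof of Proposition 3.2. The upper arc of one of the circles is, over $[0,l]$, a graph with values in $(0,2\delta)$ and slopes in $(-\varepsilon,\varepsilon)$. A sufficiently fine inscribed polygon $h$ misses $C$, and so does the arch $\min\{\varepsilon x,h(x),\varepsilon(l-x)\}$. Hence $C$ is removable for all three properties.

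In the other direction, a set which is not weakly passable is removable for none of the three properties. We shall recognize such sets by the following observation.

**Lemma 4.3.** *If $C$ is weakly passable, then for all $u,v,\varepsilon,\omega$ there is an $\varepsilon$-path whose intersection with $C$ is covered by finitely many discs with radii $r_j$ satisfying $\sum\omega(r_j)<1$.*

**Proof.** We may assume $\varepsilon\le1/8$. Choose $\kappa\le1/(8l)$. An $\omega$-admissible $\varepsilon$-arch satisfying (5) has $\sum\theta(\xi)\le2\varepsilon+l\sup\kappa\le3/8$. Take the discs of radii $2\omega^{-1}(\theta(\xi))$ about its vertices. □

The first consequence is that a form of countability is necessary for removability.

**Theorem 4.4.** *If $C\subseteq D\subseteq\mathbb R^2$ contains uncountably many pairwise disjoint nondegenerate continua, then $C$ is not weakly passable.*

**Proof.** We pass to small nondegenerate subcontinua and to an uncountable subfamily, and rotate the axes if necessary. We may then assume that all the continua lie in an open coordinate square $Q$ with $\overline Q\subseteq D$, and that all of them have points above and below a fixed open horizontal strip. Choose $u,v\in D\setminus C$ in the strip, to the left and to the right of $\overline Q$. For small $\varepsilon$, every $\varepsilon$-path from $u$ to $v$ stays in the strip and therefore meets all the continua.

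The Hausdorff metric is separable. Hence an uncountable family of continua has two members all of whose neighborhoods contain uncountably many members. Taking disjoint closed neighborhoods of these two continua and repeating, we obtain compact sets $N_w\subseteq C$ indexed by finite binary words. Each contains uncountably many of the continua, and $N_{w0},N_{w1}$ are disjoint subsets of $N_w$. For an infinite word put $N_w=\bigcap_nN_{w|n}$. By compactness, every $\varepsilon$-path meets every $N_w$.

Let $\nu$ be the fair coin-tossing measure on infinite words. Let $m(r)$ be the supremum, over discs of radius $r$, of the outer $\nu$-measure of the set of words $w$ for which $N_w$ meets the disc. A sufficiently small disc meets at most one set of level $n$, so $m(0+)=0$. Take a modulus $\omega\ge m$. If discs of radii $r_j$ cover the intersection of an $\varepsilon$-path with $C$, then $\sum\omega(r_j)\ge1$. Lemma 4.3 concludes the proof. □

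The theorem applies, for instance, to every planar homeomorphic copy of the Sierpiński carpet and to every pseudo-arc. The next result also covers totally disconnected sets.

Let $Q$ be a compact convex polygon with nonempty interior. Consider finitely many homotheties of a common ratio $\rho\in(0,1)$ which map $Q$ onto subsets of $Q$ with disjoint interiors. Assume that every vertex of $Q$ is fixed by one of them. The images of $Q$ under $n$-fold compositions are the *cells* of generation $n$. Let $K$ be the attractor, and assume that it has empty interior.

**Theorem 4.5.** *Suppose that, for some direction, every line of that direction which meets the interior of $Q$ meets the interiors of two cells with disjoint interiors. Then $K$ is not weakly passable in $\mathbb R^2$.*

**Proof.** We may assume that the direction is horizontal, that the ordinates of $Q$ fill $[0,1]$, and that $Q\subseteq(0,l)\times[0,1]$. For a cell $T$ of generation $n$ with lowest ordinate $y_T$, let $h_T(y)=\rho^{-n}(y-y_T)$ be the relative height.

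There is $\eta\in(0,1/2)$ such that every $t\in(0,1)$ satisfies $h_T(t)\in(\eta,1-\eta)$ for some cell $T$. For example, $\eta=\rho/3$ will do. Indeed, if $t<\rho/2$, passing repeatedly to a lowest subcell brings the relative height into $[\rho/2,1/2)$. The case $t>1-\rho/2$ is symmetric, and otherwise we take $T=Q$.

Apply this observation inside each of the two cells given by the hypothesis. By compactness there are $m\in\mathbb N$ and $\delta>0$ with the following property: every $t\in[\eta,1-\eta]$ has relative height in $[\eta+\delta,1-\eta-\delta]$ in two cells of generation at most $m$ with disjoint interiors.

Let $g$ describe, in the present coordinates, an $\varepsilon$-path from $(0,1/2)$ to $(l,1/2)$, where

$$\varepsilon l\le\min\{\delta\rho^m,\ 1/2-\eta\}.$$

Call a cell $T$ *central* if $h_T(g(x))\in[\eta,1-\eta]$ for some abscissa $x$ of $T$. The cell $Q$ is central. Over a cell of generation $n$ the function $g$ varies by at most $\varepsilon l\rho^n\le\delta\rho^{n+m}$. Hence every central cell contains two central cells with disjoint interiors, at most $m$ generations later.

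We obtain a binary tree of central cells $T_w$. Every infinite word $w$ determines a point $z_w$ which belongs both to $K$ and to the graph of $g$.

By comparison of areas, a disc of radius $\rho^n$ meets at most $M$ cells of generation $n$, where $M$ depends only on $Q$. For $j=\lfloor n/m\rfloor$, the cell $T_{w|j}$ contains a cell of generation $n$ containing $z_w$, and distinct words of length $j$ give distinct such cells. Thus the words $w$ for which $z_w$ lies in the disc have coin-tossing measure at most $M2^{-\lfloor n/m\rfloor}$.

This bound is independent of $g$ and tends to zero. As in the preceding proof, there is a modulus for which the conclusion of Lemma 4.3 fails. □

**Example 4.6.** For the Sierpiński gasket, choose the direction so that the vertices have heights $0,1/3,1$. The interiors of the first-generation cells have height intervals

$$(0,1/2),\qquad(1/6,2/3),\qquad(1/2,1).$$

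Every $t\in(1/6,2/3)\setminus\{1/2\}$ lies in two of them. For the remaining values we pass to relative heights in subcells. The value $1/2$ leads to $2/3$ and then to $1/3$. If $t\le1/6$, repeated doubling leads into $(1/6,1/3]$. If $t\ge2/3$, iteration of $t\mapsto2t-1$ leads into $[1/3,2/3)$. So Theorem 4.5 applies, and the gasket is removable for none of the three properties.

We end the section by showing that monotonicity and generalized monotonicity have different removable sets. Lines parallel to the axes were used for convex functions on Cantor dust in [3], following [13].

**Theorem 4.7.** *Let $E\subseteq[0,1]$ be the middle-fifth Cantor set. Then $K=E\times E$ is removable for monotonicity in $\mathbb R^2$. However, there is a continuous operator on $\mathbb R^2$ without zeros which is locally strictly pseudomonotone outside $K$ and is not quasimonotone.*

**Proof.** Here $Q=[0,1]^2$ and $\rho=2/5$. For the height $(x+2y)/3$, the first-generation intervals are $(j/5,(j+2)/5)$, $0\le j\le3$. Every $t\in(1/5,4/5)\setminus\{2/5,3/5\}$ lies in two of them. The values $2/5$ and $3/5$ lead to the relative height $1/2$. If $t\le1/5$, repeated multiplication by $5/2$ leads into $(1/5,1/2]$, and the case $t\ge4/5$ is symmetric. The second assertion now follows from Theorem 4.5 and Proposition 3.2.

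For the first, let $A$ be continuous and locally monotone outside $K$. Write $\mathcal EA=\frac12(DA+DA^{\top})$ for its distributional symmetric gradient. A continuous operator on a convex open set is monotone if and only if $\mathcal EA$ is positive semidefinite. In particular, on $\mathbb R^2\setminus K$ the distribution $\mathcal EA$ is a positive semidefinite matrix measure $\mu$.

A dense set of horizontal lines misses $K$, so $A_1$ is nondecreasing in $x$ everywhere. Likewise $A_2$ is nondecreasing in $y$. Hence $\operatorname{div}A$ is a nonnegative Radon measure on the whole plane. As $|\mu|\le\operatorname{tr}\mu$, the measure $|\mu|$ is finite on bounded subsets of $\mathbb R^2\setminus K$.

Enlarge each cell $T$ of generation $n$ by the factor $5/4$ to a concentric open square $T'$. These squares are disjoint, and the frames $R_T=T'\setminus T$ miss $K$. Moreover, $\sum_T|\mu|(R_T)\to0$ as $n\to\infty$.

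We use the Poincaré–Korn inequality [15, Chapter II]: on a bounded connected Lipschitz domain, the $L^1$ distance of an integrable field from the affine fields with zero symmetric gradient is at most a constant times the total variation of its symmetric gradient. By scaling, there are affine fields $b_T$ with $\mathcal Eb_T=0$ and

$$\int_{R_T}|A-b_T|\le c\rho^n|\mu|(R_T).\tag{10}$$

Here and below, $c$ is independent of $n$ and $T$. Choose $\varphi_T\in C_c^\infty(T')$ with $0\le\varphi_T\le1$, equal to $1$ near $T$, and with $|\nabla\varphi_T|\le c\rho^{-n}$. Put

$$A_n=A+\sum_T\varphi_T(b_T-A).$$

Then

$$\mathcal EA_n=\Big(1-\sum_T\varphi_T\Big)\mu+\sum_T\operatorname{sym}\big(\nabla\varphi_T\otimes(b_T-A)\big).$$

The first term is positive semidefinite. By (10), the second tends to zero in $L^1$.

Since $b_T$ is affine, $\int_{T'}|b_T|\le c\int_{R_T}|b_T|$. Together with (10) and the local boundedness of $A$, this gives

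$$\|A_n-A\|_{L^1}\le c(4\rho^2)^n+c\rho^n\sum_T|\mu|(R_T)\longrightarrow0.$$

Hence $\mathcal EA$ is positive semidefinite on $\mathbb R^2$, and $A$ is monotone. □

## 5. Generalized monotone operators on Banach and Hilbert spaces

In this section the dimension is at least two and may be infinite. First we transfer the planar conditions by taking sections. Each two-dimensional subspace is given an arbitrary Euclidean structure. Calling a section passable, or weakly passable, includes the requirement that it have empty interior in its plane.

**Theorem 5.1.** *Let $X$ be a real Banach space with $\dim X\ge2$. Suppose that for every two-dimensional subspace $P$ the set $C\cap(z+P)$ is passable in $D\cap(z+P)$ for a dense set of points $z\in D$. Then $C$ is removable for pseudomonotonicity.*

*If these sections are only weakly passable and $C$ contains no nondegenerate segment, then $C$ is removable for strict pseudomonotonicity and for strict quasimonotonicity.*

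**Proof.** Let $A$ be as in Definition 1.2. Every point of $C$ lies in a ball $U\subseteq D$ on which $\langle Az,n\rangle>0$ for some fixed $n\in X$. In the strict cases $A$ is locally strictly pseudomonotone on $U\setminus C$. By Lemmas 2.1 and 2.2 it suffices to prove quasimonotonicity on $U$.

Suppose that $\langle Au,v-u\rangle>0>\langle Av,v-u\rangle$ with $u,v\in U$. Let $P$ be a two-dimensional subspace containing $n$ and $v-u$. After translating $u$ and $v$ by the same small vector, we may assume that the section by $u+P$ is one of those in the hypothesis. The operator $z\mapsto(Az)|_P$ has no zeros on $U\cap(u+P)$. By Proposition 3.4 it is pseudomonotone there, a contradiction. □

**Corollary 5.2.** *If $X=\mathbb R^n$, $n\ge2$, and $C$ has $\sigma$-finite $\mathcal H^{n-1}$ measure, then $C$ is removable for pseudomonotonicity. If $C$ also contains no nondegenerate segment, it is removable for both strict properties.*

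**Proof.** A set of finite $\mathcal H^{n-1}$ measure meets almost every translate of a given plane in a set of finite $\mathcal H^1$ measure [11, Theorem 7.7]. Apply Proposition 4.1 and Theorem 5.1. □

For locally Lipschitz operators the distinction found in Theorem 4.7 disappears, and there is an exact criterion in every dimension. Put

$$d_C(u,v)=\inf_\gamma\int_\gamma(1+\mathbf 1_C)\,ds,$$

where $\gamma$ runs over the polygonal paths in $D$ from $u$ to $v$. Condition (a) below is a weakening of the metric removability of Kalmykov, Kovalev and Rajala [4], in which the paths have to avoid $C$.

**Theorem 5.3.** *Let $X$ be a real Hilbert space with $\dim X\ge2$. The following are equivalent.*

(a) *$d_C(u,v)=\|u-v\|$ for all $u,v\in D$.*

(b) *$C$ is removable for pseudomonotonicity within the class of locally Lipschitz operators.*

(c) *$C$ is removable for monotonicity within the class of locally Lipschitz operators.*

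**Proof.** Assume (a). Let $A$ be locally Lipschitz, without zeros on $C$, and locally pseudomonotone outside $C$. Each point of $C$ lies in a ball $U$ on which $A$ is bounded and $L$-Lipschitz and $\langle Az,n\rangle\ge1$ for some fixed $n$. Let $u,v\in U$ be distinct, and put

$$e=\frac{v-u}{\|v-u\|},\qquad\varphi(z)=\langle Az,e\rangle.$$

We show that $\varphi(u)>0$ implies $\varphi(v)>0$. By Lemma 2.2 this proves (b).

For $z\in U\setminus C$ let $w=e-\varphi(z)n/\langle Az,n\rangle$. Then $\langle Az,w\rangle=0$, and so $\langle A(z+tw)-Az,w\rangle\ge0$ for small $t>0$. For every unit vector $a$ and small $t>0$ we obtain

$$\varphi(z+ta)-\varphi(z)\ge-Lt\big(\|a-w\|+\|w\|\,\|e-w\|\big)\ge-Mt\big(|\varphi(z)|+\|a-e\|\big),$$

where $M\ge L$ does not depend on $z$ or $a$.

Let $\gamma_j:[0,l_j]\to D$ be a minimizing sequence for $d_C(u,v)$, parametrized by arc length. By (a), the time spent in $C$ tends to zero, and

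$$\int_0^{l_j}\|\gamma_j'-e\|^2=2(l_j-\|v-u\|)\longrightarrow0.$$

So $\gamma_j$ lies in $U$ for large $j$, and the integral of $h_j=\|\gamma_j'-e\|+\mathbf 1_C(\gamma_j)$ tends to zero. The Lipschitz function $\psi=\varphi\circ\gamma_j$ satisfies $\psi'\ge-M|\psi|-Mh_j$ almost everywhere. Up to and including its first zero, if there is one,

$$\exp(Ms)\,\psi(s)\ge\varphi(u)-M\exp(Ml_j)\int_0^{l_j}h_j.$$

For large $j$ the right side is positive. Hence $\psi$ has no zero, and $\varphi(v)>0$.

To deduce (c), let $A$ be locally Lipschitz and locally monotone outside $C$. Suppose that $\langle Au,e\rangle>\alpha>\langle Av,e\rangle$ for some $u,v\in D$ and $\alpha\in\mathbb R$, with $e$ as above. The operator is bounded on a convex open neighborhood $V$ of $[u,v]$. If $n\perp e$ has large norm, then $A-\alpha e+n$ has no zeros on $V$ and is locally pseudomonotone on $V\setminus C$. The preceding argument shows that it is pseudomonotone on $V$. This contradicts the choice of $\alpha$.

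Finally, suppose that (a) fails. After a translation, $0\in D$ and $R:=d_C(0,v)>\|v\|$ for some $v\in D$. Put $e=v/\|v\|$ and $F(z)=\min\{d_C(0,z),R\}$. The function $F$ is $2$-Lipschitz on $D$ and $1$-Lipschitz on every ball in $D\setminus C$. Hence for every $b\in X$ the Lipschitz operator

$$Az=z-F(z)e+b$$

is locally monotone outside $C$.

Choose $b$ such that $0<\langle b,e\rangle<R-\|v\|$, the component of $b$ orthogonal to $e$ has norm greater than $R$, and $Re-b\notin C$. This is possible because $C$ has empty interior. Then $\langle A0,e\rangle>0>\langle Av,e\rangle$, so $A$ is not quasimonotone. A zero $z$ of $A$ satisfies $\|z\|>R$, whence $F(z)=R$ and $z=Re-b\notin C$. Thus both (b) and (c) fail. □

## 6. Consequences for generalized convex functions

In this section $X$ is a real Hilbert space of dimension at least two. A differentiable function on an open convex set is pseudoconvex, strictly pseudoconvex or strictly quasiconvex exactly when its gradient has the corresponding monotonicity property (see [2] and [9, Propositions 4.2 and 4.3]). Our results therefore give criteria for functions, in which (1) is replaced by the absence of critical points on $C$.

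**Theorem 6.1.** *Let $f:D\to\mathbb R$ be continuously differentiable, with $\nabla f\ne0$ on $C$.*

(i) *Suppose that $C$ has passable sections as in Theorem 5.1. If $f$ is locally pseudoconvex on $D\setminus C$, then $f$ is pseudoconvex on $D$.*

(ii) *Suppose that $C$ has weakly passable sections as in Theorem 5.1 and contains no nondegenerate segment. If $f$ is locally strictly pseudoconvex (respectively locally strictly quasiconvex) on $D\setminus C$, then $f$ is strictly pseudoconvex (respectively strictly quasiconvex) on $D$.*

(iii) *If $\nabla f$ is locally Lipschitz, the assumption on $C$ in* (i) *may be replaced by condition* (a) *of Theorem 5.3.*

**Proof.** The gradient has the corresponding generalized monotonicity property locally on $D\setminus C$. By Theorem 5.1, respectively Theorem 5.3, it has this property on $D$. The conclusion for $f$ follows. □

**Remark 6.2.** The operators constructed in Proposition 3.2 and Theorem 5.3 need not be gradients. We therefore make no claim that the conditions of Theorem 6.1 are necessary for functions.
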